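# Minimax Inference with Group-Sparse and Sparse Additive Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one regression coefficient, such as a treatment effect, can be estimated when the controls enter through $g$ out of $m$ groups of size $b$. For $g$ polynomially smaller than $\sqrt m$, the minimax error is of order $n^{-1/2}+g(\sqrt{b\ln m}+\ln m)/n$. Root-$n$ inference therefore needs a sample size linear in $b$, whereas the guarantees for the de-biased group Lasso are quadratic. We also find the minimax rate for sparse additive controls of smoothness $\alpha$. Up to logarithms, root-$n$ inference tolerates $n^{1/2-1/(4\alpha+1)}$ components, compared with $n^{1/2-1/(2\alpha+1)}$ under the rate condition of double machine learning. Both rates are attained in polynomial time when the treatment regression is also sparse.

## 1 Introduction

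Consider $n$ independent observations of an outcome $y_i$, a treatment $d_i$ and a vector of controls $x_i$, related by
$$
y_i=\theta d_i+f(x_i)+\epsilon_i,\qquad d_i=h(x_i)+\nu_i . \tag{1}
$$
Here $\mathbb E[\epsilon_i\mid d_i,x_i]=0$ and $\mathbb E[\nu_i\mid x_i]=0$. The target is the scalar $\theta$. The functions $f$ and $h$ are unknown, and the question is how complex they may be before the error $n^{-1/2}$ becomes unattainable.

High-dimensional controls often come in groups, such as the levels of a factor or the terms of a series expansion. Suppose that $f$ is linear in $g$ out of $m$ groups of $b$ variables each. The de-biased group Lasso [17] gives root-$n$ inference when
$$
g(b+\ln m)\ll\sqrt n . \tag{2}
$$
Suppose instead that $f$ and $h$ are sums of $g$ univariate functions of smoothness $\alpha$. Double machine learning [8] asks that the product of the two estimation errors be $o(n^{-1/2})$. At the optimal estimation rates [18], this means
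$$
g\left(n^{-2\alpha/(2\alpha+1)}+\frac{\ln m}{n}\right)\ll n^{-1/2}. \tag{3}
$$

For $b=1$, condition (2) is sharp [4]. To our knowledge, the sharp condition has been unknown both for large groups and for additive models with a growing number of components. We show that (2) and (3) can be weakened by polynomial factors, and we prove matching lower bounds.

## 2 Selection at the Detection Radius

Let $X=[X_1,\ldots,X_m]$ be the design matrix of the controls, where each block $X_j$ has at most $b$ columns. For a set $S$ of groups, $X_S$ collects the corresponding blocks, $P_S$ is the orthogonal projection onto their span, and $M_S=I-P_S$. The vectors $\mathbf y,\mathbf d,\mathbf f,\mathbf h\in\mathbb R^n$ hold the values at the sample points. We write $\|\cdot\|$ for the Euclidean and spectral norms. Given a failure probability $\eta\in(0,1/2]$, put
$$
L=\ln(m/\eta),\qquad \Gamma=g\big(\sqrt{bL}+L\big).
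$$

To see the role of $\Gamma$, take orthogonal groups and a response with standard Gaussian noise. The noise puts energy about $b$ into every group, and estimating the coefficients of a group costs this amount. However, the noise energy deviates from $b$ by only $O(\sqrt{bL}+L)$, uniformly over the groups. A group can therefore be detected long before its coefficients can be estimated. Detection is enough for inference on $\theta$, since least squares removes the effect of an included group whether or not its coefficients are accurate.

With correlated groups, estimation noise leaks from one group into the others. With unequal noise variances, the mean noise energy is unknown and differs between groups. The following score handles both difficulties. The symbol $\odot$ denotes the entrywise product.

**Definition 2.1.** Given a response $z\in\mathbb R^n$ and a set $U$ of groups, let
$$
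Q_j(U)=P_{U\cup\{j\}}-P_{U\setminus\{j\}},\qquad 
\hat v=(M_U\odot M_U)^{-1}\big(M_Uz\odot M_Uz\big).
$$
The *centered score* of group $j$ is
$$
\hat q_j(U)=\|Q_j(U)z\|^2-\sum_{i=1}^n [Q_j(U)]_{ii}\,\hat v_i .
$$

The first term is the change in the residual sum of squares when $j$ is added to or removed from $U$. The second estimates the part of that change which is due to noise.

**Algorithm 1.** Let $\kappa\ge2$ be the constant of Section 4, and let $K=\lceil16\kappa^{10}\rceil$. Start from any set $S$ of $Kg$ groups and repeat the following $R$ times.

1. Form $U$ by adding to $S$ the $g$ groups outside $S$ with the largest scores $\hat q_j(S)$.
2. Form the new $S$ by deleting from $U$ the $g$ groups with the smallest scores $\hat q_j(U)$.

We run the algorithm for $z=\mathbf y$ and for $z=\mathbf d$, with $R=\lceil4\kappa^4\ln(n+\|z\|^2)\rceil$. Let $\hat S$ be the union of the two outputs. Our estimator is the least squares coefficient
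$$
\hat\theta=\frac{\mathbf d^\top M_{\hat S}\,\mathbf y}{\mathbf d^\top M_{\hat S}\,\mathbf d}. \tag{4}
$$
It takes polynomial time and uses no sample splitting.

## 3 Related Work

For ordinary sparsity, root-$n$ inference under $g\ln m\ll\sqrt n$ was obtained by de-biasing the Lasso [24, 22, 13] and by double selection [1]. The form of (4) comes from [1]. Matching lower bounds appear in [19, 4]. Our lower bound follows their construction, with random signs placed inside each group as in [10].

Huang and Zhang [12] established the estimation rate $g(b+\ln m)/n$ for the group Lasso. We use their group form of the sparse eigenvalue condition, and their observation that the deviation term of the projected noise does not grow with the group size. The closest work on inference is that of Mitra and Zhang [17], whose remainder is proportional to the estimation rate. Farrell [9] uses the group Lasso to select controls for treatment effects. Cai, Zhang and Zhou [6] improve on (2) when the active groups are themselves sparse, but gain nothing when those groups are full.

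Bradic et al. [2] study minimax inference under approximate coordinatewise sparsity, which does not exploit groups. For a fixed number of covariates, the exponent $4\alpha/(4\alpha+1)$ is familiar from higher-order influence functions [20]. There the relevant covariates are known.

The radius $\Gamma$ and its additive analogue are known from detection and support recovery in Gaussian sequence models [10, 15, 16], where the groups are orthogonal. We reach this radius with correlated groups and unknown unequal variances, and show that it governs the estimation of $\theta$.

Several ingredients of our procedures are also known. The variance estimator $\hat v$ is from [11, 7]. Forward and backward exchanges are used in [25, 26]. The min–max estimator (5) below follows the pairwise approach to linear functionals on unions of convex sets [5, 14].

## 4 Assumptions

The assumptions are stated conditionally on the controls and share one constant $\kappa\ge2$. The letters $C,c$ denote positive constants that depend only on $\kappa$, and on $\kappa_0,\alpha,\gamma$ where these appear.

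**Assumption 4.1 (Noise).** The pairs $(\nu_i,\epsilon_i)$ are independent. For all real $u$,
$$
\mathbb E e^{u\nu_i}\le e^{\kappa u^2/2},\qquad \mathbb E[e^{u\epsilon_i}\mid\nu_i]\le e^{\kappa u^2/2}.
$$
Moreover $\mathbb E\nu_i^2\ge1/\kappa$ and $|\theta|\le\kappa$.

The variances may depend on the controls, so binary treatments are allowed. The next assumption leaves room for the truncation error of a series expansion.

**Assumption 4.2 (Approximate group sparsity).** There is a set $S_*$ of at most $g$ groups with $\|M_{S_*}\mathbf f\|^2+\|M_{S_*}\mathbf h\|^2\le n\Delta^2$.

If $f$ and $h$ have different supports, one takes $S_*$ to be their union.

**Assumption 4.3 (Group eigenvalues and leverage).** Let $s=(K+2)g\le m$. For every $S$ with $|S|\le s$, the eigenvalues of $X_S^\top X_S/n$ lie in $[1/\kappa,\kappa]$, and $\max_i(P_S)_{ii}\le\kappa^{-10}/64$.

The last assumption is needed only when $h$ is not sparse. It is of the type used for de-biasing in [13, 17].

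**Assumption 4.4 (Approximate inverse).** Put $X_0=\mathbf d$ and $\delta=\kappa\sqrt{(b+L)/n}$. We have $\|\mathbf d\|^2\le\kappa n$, and there are matrices $W_j$ of the same shape as $X_j$ such that
$$
\|W_j\|^2\le\kappa/n,\qquad \|W_j^\top X_l-\mathbf 1_{j=l}I\|\le\delta\qquad(0\le j,l\le m).
$$

When such matrices exist, they can be computed from $(\mathbf d,X)$ by semidefinite programming. We always choose them as functions of $(\mathbf d,X)$.

We verify the assumptions in two random design models with iid observations. Fix $\kappa_0\ge2$.

**Definition 4.1 (Gaussian groups).** The class $\mathcal G$ consists of the models (1) with the following properties.

- The vector $(d_i,x_i)\in\mathbb R^{1+mb}$ is centered Gaussian, and its unknown covariance has eigenvalues in $[1/\kappa_0,\kappa_0]$.
- The function $f$ is linear in a set $S_*$ of at most $g$ groups, and $|\theta|\le\kappa_0$.
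- The noise $\epsilon_i$ is centered Gaussian, independent of $(d_i,x_i)$, with variance at most $\kappa_0$.

The subclass $\mathcal G_0$ requires that $h$ also depend only on the groups in $S_*$.

**Proposition 4.1.** There are $\kappa$ and $C$, depending only on $\kappa_0$, with the following property. If $m\ge Cg$ and $n\ge Cg(b+L+\ln n)$, then every model in $\mathcal G$ satisfies Assumption 4.1, and satisfies Assumptions 4.3 and 4.4 with probability at least $1-\eta$.

Next let $\phi_1,\phi_2,\ldots$ be the nonconstant functions of the trigonometric orthonormal basis of $L^2[0,1]$. For $\alpha>1/4$, let $\mathcal F_\alpha=\{\sum_ka_k\phi_k:\sum_kk^{2\alpha}a_k^2\le1\}$.

**Definition 4.2 (Sparse additive controls).** The class $\mathcal A$ consists of the models (1) with $x_i\in[0,1]^m$ and the following properties.

- Assumption 4.1 holds with constant $\kappa_0$.
- For a set $S_*$ of at most $g$ coordinates, each of $f$ and $h$ has the form $u_0+\sum_{j\in S_*}u_j(x_{ij})$, where $|u_0|\le1$ and $u_j\in\mathcal F_\alpha$.
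- For every constant $u_0$ and all $u_j\in L^2[0,1]$ with $\int u_j=0$, the moment $\mathbb E(u_0+\sum_ju_j(x_{ij}))^2$ is within a factor $\kappa_0$ of $u_0^2+\sum_j\int u_j^2$.

The law of the controls is unknown and need not have a smooth density. The last property is used only for sums of $O(g)$ terms. In this class we take $X_j=(\phi_k(x_{ij}))_{i\le n,\,k\le b}$ and treat the constant vector as one more group.

**Proposition 4.2.** There are $\kappa$ and $C$, depending only on $\kappa_0$, with the following property. If $m\ge Cg$ and $n\ge CgbL\ln^3n$, then every model in $\mathcal A$ satisfies Assumptions 4.2 and 4.3 with probability at least $1-\eta$. Here $(g,m)$ is replaced by $(g+1,m+1)$, and $\Delta^2=4\kappa_0gb^{-2\alpha}/\eta$.

## 5 Main Results

The first theorem bounds the signal that Algorithm 1 leaves out.

**Theorem 5.1 (Selection).** Suppose that Assumption 4.3 holds. Let $z=\mu+\xi$, where the $\xi_i$ are independent and $\mathbb Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all $u$. Suppose that $\|M_{S_*}\mu\|^2\le n\Delta^2$ for some $|S_*|\le g$. With probability at least $1-\eta$, simultaneously for all $R$, the output $S$ of Algorithm 1 satisfies
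$$
\|M_S\mu\|^2\le2\left(1-\frac1{4\kappa^4}\right)^R\|\mu\|^2+C(\sigma^2\Gamma+n\Delta^2).
$$

For large groups, $\sigma^2\Gamma$ is far below the error $\sigma^2gb$ of estimating $\mu$ with known support. This gives the following expansion.

**Theorem 5.2 (Double selection).** Suppose that Assumptions 4.1–4.3 hold and that $g(b+L)+n\Delta^2\le cn$. With probability at least $1-\eta$, the estimator (4) satisfies
$$
\left|\hat\theta-\theta-\frac{\nu^\top\epsilon}{\|\nu\|^2}\right|\le C\left(\frac{\Gamma}{n}+\Delta^2\right).
$$

The term $\nu^\top\epsilon/\|\nu\|^2$ is the error of the residual-on-residual regression when both conditional means given $x$ are known. If $\epsilon\sim N(0,\sigma^2I)$ independently of $(\mathbf d,X)$, this term is conditionally $N(0,\sigma^2/\|\nu\|^2)$. Thus $\hat\theta$ has the oracle's limit distribution whenever $\Gamma/n+\Delta^2=o(n^{-1/2})$.

A remainder of the same order can be achieved without any sparsity of $h$. Under Assumption 4.4, write $w=W_0$ and define
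$$
\theta_S=\frac{w^\top M_S\mathbf y}{w^\top M_S\mathbf d},\qquad 
\tilde\theta=\min_{|S|\le g}\ \max_{|T|\le g}\ \theta_{S\cup T}. \tag{5}
$$
This estimator requires exhaustive search. We therefore also give a sequence of estimators $\tilde\theta^{(t)}$, defined in Appendix F, which de-bias the bias correction itself $t$ times.

**Theorem 5.3 (No treatment model).** Condition on $(\mathbf d,X)$. Suppose that Assumptions 4.1, 4.3 and 4.4 hold, and that $\mathbf f$ lies in the span of at most $g$ groups.

(a) If $g(b+L)\le cn$, then with probability at least $1-\eta$,
$$
|\tilde\theta-\theta-w^\top\epsilon|\le C\Gamma/n .
$$

(b) Let $12g\delta\le1$. For each integer $t\ge0$, the estimator $\tilde\theta^{(t)}$ is computable in time $(m+1)^t\,\mathrm{poly}(n,m,b)$, and with probability at least $1-\eta$,
$$
|\tilde\theta^{(t)}-\theta-w^\top\epsilon|\le C\sqrt{t+1}\,\Gamma/n+C(6g\delta)^{t+1}\delta .
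$$

For fixed $t$, the remainder in (b) is $o(n^{-1/2})$ when
$$
n\gg g^2(b+L)\max\{L,\ (b+L)^{1/(t+1)}\}.
$$
The case $t=0$ recovers (2). Larger fixed values of $t$ bring the exponent of $b$ arbitrarily close to one in polynomial time.

We now turn to optimality. For a class $\mathcal P$, let $\mathcal R(\mathcal P)$ be the infimum of the radii $r$ for which some estimator is within $r$ of $\theta$ with probability at least $3/4$ under every model in $\mathcal P$. For the rest of this section, fix $\gamma<1/2$ and assume $g\le m^\gamma$ and $m\ge C$. Put
$$
b_*=\left\lceil\big(n/\sqrt{\ln m}\big)^{2/(4\alpha+1)}\right\rceil .
$$

**Theorem 5.4 (Lower bounds).**

(a) If $n\ge g(b+\ln m)$, then $\mathcal R(\mathcal G_0)\ge c\,[\,n^{-1/2}+g(\sqrt{b\ln m}+\ln m)/n\,]$.

(b) If $\ln m\le n^{1/(2\alpha+1)}$ and $n\ge gb_*\ln m$, then $\mathcal R(\mathcal A)\ge c\,[\,n^{-1/2}+g(\sqrt{\ln m}/n)^{4\alpha/(4\alpha+1)}\,]$.

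Both bounds hold even when the controls are independent with a known law and the noise is homoscedastic Gaussian.

The leading terms in Theorems 5.2 and 5.3 are at most $C/\sqrt n$ with probability $0.95$. Taking $\eta=0.05$ in those theorems and in the two propositions therefore gives matching upper bounds.

**Corollary 5.1 (Group sparsity).** If $n\ge Cg(b+\ln(mn))$, then
$$
\mathcal R(\mathcal G_0)\asymp\mathcal R(\mathcal G)\asymp\frac1{\sqrt n}+\frac{g(\sqrt{b\ln m}+\ln m)}{n}.
$$
The rate is attained by (4) on $\mathcal G_0$ and by (5) on $\mathcal G$.

Root-$n$ accuracy is thus possible exactly when $n\gtrsim g^2(b+\ln m)\ln m$. This is smaller than the requirement (2) by the factor $1+b/\ln m$.

**Corollary 5.2 (Sparse additive controls).** If $\ln m\le n^{1/(2\alpha+1)}$ and $n\ge Cgb_*\ln m\ln^3n$, then
$$
\mathcal R(\mathcal A)\asymp\frac1{\sqrt n}+g\left(\frac{\sqrt{\ln m}}{n}\right)^{4\alpha/(4\alpha+1)} .
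$$
The rate is attained by (4) with $b=b_*$.

Here the first hypothesis gives $\ln m\le b_*$, so $\Gamma/n$ and $\Delta^2$ both have the order of the second term. When $m$ is polynomial in $n$, the second hypothesis allows $g$ up to the square of the root-$n$ threshold, apart from logarithms. The table lists the largest $g$ compatible with root-$n$ inference, again ignoring logarithms.

| Smoothness | Condition (3) | Corollary 5.2 |
|---|---|---|
| $\alpha=1/2$ | none | $n^{1/6}$ |
| $\alpha=1$ | $n^{1/6}$ | $n^{3/10}$ |
| $\alpha=2$ | $n^{3/10}$ | $n^{7/18}$ |
| general $\alpha$ | $n^{1/2-1/(2\alpha+1)}$ | $n^{1/2-1/(4\alpha+1)}$ |

## 6 Conclusion

With grouped controls, the error in one coefficient is governed by the difficulty of detecting the relevant groups, which can be much smaller than the difficulty of estimating them.

- The sample size needed for root-$n$ inference is linear in the group size, whether or not the treatment regression is sparse.
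- Sparse additive controls may have polynomially more components than the product-rate condition allows, and a polynomial-time estimator attains the minimax rate.

Some questions remain. Without a treatment model, we attain the exact rate only by exhaustive search, and we have not treated additive controls in that setting. The lower bounds require $g\le m^\gamma$ with $\gamma<1/2$. The procedures take bounds on $g$ and $\kappa$ as input, and the constants have not been optimized.

## References

[1] A. Belloni, V. Chernozhukov, C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 2014.

[2] J. Bradic, V. Chernozhukov, W. Newey, Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

[3] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 2021.

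[4] T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

[5] T. Cai, M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.

[6] T. Cai, A. Zhang, Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. arXiv:1909.09851.

[7] M. Cattaneo, M. Jansson, W. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *JASA*, 2018.

[8] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

[9] M. Farrell. Robust inference on average treatment effects with possibly more covariates than observations. *J. Econometrics*, 2015.

[10] G. Gayraud, Y. Ingster. Detection of sparse additive functions. *Electron. J. Stat.*, 2012.

[11] H. Hartley, J. Rao, G. Kiefer. Variance estimation with one unit per stratum. *JASA*, 1969.

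[12] J. Huang, T. Zhang. The benefit of group sparsity. *Ann. Statist.*, 2010.

[13] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[14] A. Juditsky, A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference*, 2020.

[15] M. Kolar, J. Lafferty, L. Wasserman. Union support recovery in multi-task learning. *JMLR*, 2011.

[16] S. Kotekal, C. Gao. Minimax signal detection in sparse additive models. *IEEE Trans. Inf. Theory*, 2024.

[17] R. Mitra, C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.*, 2016.

[18] G. Raskutti, M. Wainwright, B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

[19] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

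[20] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[21] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[22] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

[25] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory*, 2011.

[26] Y. Zhang, J. Zhu, J. Zhu, X. Wang. A splicing approach to best subset of groups selection. *INFORMS J. Comput.*, 2023.

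## A Proof of Proposition 4.1

The residual $\nu_i$ is Gaussian and independent of $x_i$, with variance in $[1/\kappa_0,\kappa_0]$. This gives Assumption 4.1.

We use the standard covariance bound [23, Section 4.7]. Take $n$ iid centered Gaussian vectors in $\mathbb R^k$ with covariance $\Sigma'$, and let $k+u\le n$. With probability at least $1-2e^{-u}$, their second moment matrix is within $C\|\Sigma'\|\sqrt{(k+u)/n}$ of $\Sigma'$.

Let $\Sigma$ be the covariance of $(d_i,x_i)$, and let $W_j$ be block $j$ of $[\mathbf d,X]\Sigma^{-1}/n$. The rows of $[nW_j,X_l]$ are Gaussian of dimension at most $2b$. Their covariance has norm at most $2\kappa_0$, and its off-diagonal block is $\mathbf 1_{j=l}I$. A union bound over $(j,l)$ with $u=CL$ shows that the constraints of Assumption 4.4 are feasible for some $\kappa\ge2\kappa_0$ depending only on $\kappa_0$. This fixes $K$ and $s$.

Next apply the covariance bound to every $X_S$ with $|S|=s$, taking $k=sb$ and $u=CsL$. For $n\ge Cg(b+L)$, all eigenvalues of $X_S^\top X_S/n$ lie in $[1/(2\kappa_0),2\kappa_0]$. The same then holds for smaller sets.

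Finally, the $\chi^2$ tail bound and a union bound show that every row of every $X_j$ has squared norm at most $C(b+L+\ln n)$. Hence $(P_S)_{ii}\le C\kappa s(b+L+\ln n)/n$, which is small enough by hypothesis. The constants can be chosen so that each of the three events fails with probability at most $\eta/3$. ∎

## B Proof of Proposition 4.2

Truncating the components of $f$ after $b$ terms leaves a function with second moment at most $\kappa_0gb^{-2\alpha}$. The same holds for $h$. Markov's inequality gives Assumption 4.2 with probability at least $1-\eta/2$.

For the eigenvalues we use the following form of [3, Theorem 1.1]. Let $Z_1,\ldots,Z_n$ be iid in $\mathbb R^p$ with $\|Z_i\|_\infty\le\sqrt2$, and let $\mathcal T\subset\{v:\|v\|_1\le\sqrt k\}$. Given $\varepsilon>0$, suppose that $n\ge C_\varepsilon k[\ln^2(2k)\ln(ep)+\ln(4/\eta)]$. Then with probability at least $1-\eta/2$,
$$
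\sup_{v\in\mathcal T}\Big|\frac1n\sum_i\langle Z_i,v\rangle^2-\mathbb E\langle Z_1,v\rangle^2\Big|\le\varepsilon\Big(1+\sup_{v\in\mathcal T}\mathbb E\langle Z_1,v\rangle^2\Big).
$$

Let $Z_i$ be the rows of $X$, and let $\mathcal T$ be the unit vectors supported on at most $s$ groups, so that $k=sb$. On $\mathcal T$ the second moments lie in $[1/\kappa_0,\kappa_0]$. The choice $\varepsilon=1/(4\kappa_0^2)$ gives the eigenvalue condition with $\kappa=2\kappa_0$, and the required sample size follows from the hypothesis. On this event $(P_S)_{ii}\le2\kappa sb/n$, which gives the leverage condition. ∎

## C Technical Lemmas

Let $\xi$ be as in Theorem 5.1, and let $u\ge1$. Fix a vector $v$, a symmetric matrix $A$ and a matrix $B$. Each of the following holds with probability at least $1-2e^{-u}$:
$$
|v^\top\xi|\le\sigma\|v\|\sqrt{2u}, \tag{6}
$$
$$
|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi|\le C\sigma^2\big(\|A\|_F\sqrt u+\|A\|u\big), \tag{7}
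$$
$$
\|B\xi\|^2\le C\sigma^2\|B\|^2(\operatorname{rank}B+u). \tag{8}
$$
The first is the sub-Gaussian tail bound. The second is the Hanson–Wright inequality [21], and the third follows from it with $A=B^\top B$.

Assumption 4.3 is in force throughout this section. Call a pair $(U,T)$ *admissible* if $|U\cup T|\le s$ and either $T\subset U$ or $T\cap U=\emptyset$. The first lemma compares a sum of single-group changes with the joint change.

**Lemma C.1.** For an admissible pair, let $Q=\sum_{j\in T}Q_j(U)$ and $\Pi=P_{U\cup T}-P_{U\setminus T}$. Then $\kappa^{-2}\Pi\preceq Q\preceq\kappa^2\Pi$.

**Proof.** Let $B=M_{U\setminus T}X_T/\sqrt n$ and $J=B^\top B$. The matrix $J$ is a Schur complement of $X_{U\cup T}^\top X_{U\cup T}/n$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Also $\Pi=BJ^{-1}B^\top$.

If $T\cap U=\emptyset$, then $Q_j(U)$ projects onto the range of the block $B_j$. Hence $Q=B\operatorname{diag}(J_{jj})^{-1}B^\top$. Both middle matrices have eigenvalues in $[1/\kappa,\kappa]$, which proves the claim.

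If $T\subset U$, then $Q_j(U)$ projects onto the vectors in the range of $B$ that are orthogonal to every $B_l$ with $l\ne j$. This is the range of block $j$ of $B'=BJ^{-1}$, because $B^\top B'=I$. The matrix $B'$ has the same range as $B$ and has Gram matrix $J^{-1}$. The previous argument therefore applies to $B'$. ∎

In the setting of Theorem 5.1, define
$$
\bar\mu=P_{S_*}\mu,\qquad e(S)=\|M_S\bar\mu\|^2,\qquad \Psi=\sigma^2\Gamma+n\Delta^2,\qquad \tau=\kappa^{-8}/16,
$$
and
$$
q(U,T)=\sum_{j\in T}\|Q_j(U)\bar\mu\|^2,\qquad \hat q(U,T)=\sum_{j\in T}\hat q_j(U).
$$
Note that $\bar\mu^\top\Pi\bar\mu=e(U\setminus T)-e(U\cup T)$.

The next lemma controls the scores $g$ at a time. In this way the cost of the union bound over $U$ is shared among $g$ groups.

**Lemma C.2.** With probability at least $1-\eta$, every admissible pair with $|T|=g$ satisfies
$$
|\hat q(U,T)-q(U,T)|\le\tau\,e(U\setminus T)+C\Psi .
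$$

**Proof.** Write $M=M_U$ and $N=M\odot M$. Since $M$ is a projection, $\sum_kM_{ik}^2=M_{ii}$. The leverage bound therefore gives
$$
N_{ii}-\sum_{k\ne i}N_{ik}=M_{ii}(2M_{ii}-1)\ge1/2 .
$$
So $N$ is symmetric and diagonally dominant, and $N^{-1}$ has norm at most $2$ on both $\ell_\infty$ and $\ell_2$.

Let $Q$ be as in Lemma C.1. Let $\Lambda$ be the diagonal matrix whose diagonal is $N^{-1}(Q_{ii})_{i\le n}$, and put $A=Q-M\Lambda M$. By Definition 2.1, $\hat q(U,T)=z^\top Az$. The diagonal of $A$ vanishes, because $(M\Lambda M)_{ii}=\sum_kN_{ik}\Lambda_{kk}=Q_{ii}$. Hence $\mathbb E\,\xi^\top A\xi=0$. Also $A=M_{U\setminus T}AM_{U\setminus T}$.

Lemma C.1 gives $0\le Q_{ii}\le\kappa^{-8}/64$ and $\|Q\|_F\le\kappa^2\sqrt{gb}$. Consequently
$$
\|\Lambda\|\le\tau/2,\qquad \|A\|\le2\kappa^2,\qquad \|A\|_F\le3\kappa^2\sqrt{gb}.
$$

There are at most $(m+1)^{s+g}$ pairs. Apply (6) and (7) with $u=CgL$. With probability at least $1-\eta$, all pairs satisfy
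$$
|\xi^\top A\xi|\le C\sigma^2\Gamma,\qquad 
|\xi^\top A\mu|\le C\sigma\sqrt{gL}\,\big(\sqrt{e(U\setminus T)}+\sqrt n\Delta\big).
$$
Since $\|\mu-\bar\mu\|\le\sqrt n\Delta$, we also have
$$
|\mu^\top A\mu-\bar\mu^\top A\bar\mu|\le C\big(\sqrt{e(U\setminus T)}\,\sqrt n\Delta+n\Delta^2\big).
$$
Finally,
$$
|\bar\mu^\top A\bar\mu-q(U,T)|\le\|\Lambda\|\,e(U)\le\tfrac\tau2\,e(U\setminus T).
$$
The total error is at most $\tfrac\tau2e(U\setminus T)+C\sqrt{\Psi\,e(U\setminus T)}+C\Psi$. The arithmetic–geometric mean inequality completes the proof. ∎

The last lemma limits how much the irrelevant groups can help.

**Lemma C.3.** If $|U\cup S_*|\le s$, then $e(U\cap S_*)\le\kappa^2e(U)$.

**Proof.** Write $\bar\mu=\sum_{j\in S_*}X_j\beta_j$ and $E=n\sum_{j\in S_*\setminus U}\|\beta_j\|^2$. The upper eigenvalue bound gives $e(U\cap S_*)\le\kappa E$. The residual $M_U\bar\mu$ is a combination of the groups in $U\cup S_*$, and its coefficients on $S_*\setminus U$ are the $\beta_j$. The lower eigenvalue bound therefore gives $e(U)\ge E/\kappa$. ∎

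## D Proof of Theorem 5.1

Work on the event of Lemma C.2, and put $a=\kappa^{-4}$. Consider one round $S\to U\to S^+$.

*Forward step.* Let $T=U\setminus S$. Choose a set $T'$ of $g$ groups that is disjoint from $S$ and contains $S_*\setminus S$. The algorithm ensures $\hat q(S,T)\ge\hat q(S,T')$. Since $e(S\cup T')=0$, Lemmas C.1 and C.2 give
$$
\kappa^2\big(e(S)-e(U)\big)\ge q(S,T)\ge q(S,T')-2\tau e(S)-C\Psi\ge(\kappa^{-2}-2\tau)\,e(S)-C\Psi .
$$
Hence
$$
e(U)\le(1-a/2)\,e(S)+C\Psi. \tag{9}
$$

*Backward step.* Now let $T=U\setminus S^+$. The set $U\setminus S_*$ has at least $Kg$ elements. Let $T'$ consist of the $g$ elements of this set with the smallest values of $\|Q_j(U)\bar\mu\|$. By Lemmas C.1 and C.3,
$$
q(U,T')\le\frac{q(U,U\setminus S_*)}K\le\frac{\kappa^2e(U\cap S_*)}K\le\frac{\kappa^4e(U)}K .
$$
Also $e(U\setminus T')\le e(U\cap S_*)\le\kappa^2e(U)$. Since $\hat q(U,T)\le\hat q(U,T')$, we obtain
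$$
\kappa^{-2}\big(e(S^+)-e(U)\big)\le q(U,T)\le\Big(\frac{\kappa^4}K+\tau\kappa^2\Big)e(U)+\tau e(S^+)+C\Psi .
$$
Each of $\kappa^6/K$, $\tau\kappa^4$ and $\tau\kappa^2$ is at most $a/16$. Therefore
$$
(1-a/16)\,e(S^+)\le(1+a/8)\,e(U)+C\Psi. \tag{10}
$$

We have $(1+a/8)(1-a/2)\le1-3a/8\le(1-a/4)(1-a/16)$. So (9) and (10) give $e(S^+)\le(1-a/4)e(S)+C\Psi$. After $R$ rounds, $e(S)\le(1-a/4)^R\|\mu\|^2+C\Psi$. The theorem follows from $\|M_S\mu\|^2\le2e(S)+2n\Delta^2$. ∎

## E Proof of Theorem 5.2

Put $\Psi=\Gamma+n\Delta^2$. We intersect a bounded number of events. Replacing $\eta$ by a constant fraction of itself changes only the constants.

By (7), (8) and $L\le cn$, we may assume $n/(2\kappa)\le\|\nu\|^2\le Cn$ and $\|\epsilon\|^2\le Cn$. By (6), applied conditionally on $\nu$, we may also assume $|\nu^\top\epsilon|\le C\sqrt{nL}$.

Apply Theorem 5.1 to $\mathbf d=\mathbf h+\nu$ and to $\mathbf y=(\theta\mathbf h+\mathbf f)+(\theta\nu+\epsilon)$. In both cases $\sigma\le C$ and $\|\mu\|^2\le2\|z\|^2+Cn$. Our choice of $R$ thus makes the geometric term at most $C$. Enlarging a set of groups only reduces residuals, so
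$$
\|M_{\hat S}\mathbf h\|^2+\|M_{\hat S}\mathbf f\|^2\le C\Psi. \tag{11}
$$

Next apply (6) and (8) with $u=CgL$, conditioning on $\nu$ where necessary. Simultaneously for all $|S|\le2Kg$,
$$
\|P_S\nu\|^2\le Cg(b+L),\qquad |\nu^\top P_S\epsilon|\le C\sqrt{gL}\,\|P_S\nu\|\le C\Gamma,
$$
$$
|\epsilon^\top M_S\mathbf h|+|\nu^\top M_S\mathbf h|+|\nu^\top M_S\mathbf f|\le C\sqrt{gL}\,\big(\|M_S\mathbf h\|+\|M_S\mathbf f\|\big).
$$
Take $S=\hat S$, expand $\mathbf d=\mathbf h+\nu$, and use (11). This gives
$$
\big|\mathbf d^\top M_{\hat S}(\mathbf f+\epsilon)-\nu^\top\epsilon\big|\le C\Psi,\qquad 
\big|\mathbf d^\top M_{\hat S}\mathbf d-\|\nu\|^2\big|\le C(gb+\Psi).
$$
For small $c$, the second bound implies $\mathbf d^\top M_{\hat S}\mathbf d\ge n/(4\kappa)$. Since $\hat\theta-\theta=\mathbf d^\top M_{\hat S}(\mathbf f+\epsilon)/\mathbf d^\top M_{\hat S}\mathbf d$,
$$
\left|\hat\theta-\theta-\frac{\nu^\top\epsilon}{\|\nu\|^2}\right|\le\frac{C\Psi}n+C\sqrt{\frac Ln}\;\frac{gb+\Psi}{n}.
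$$
Finally $L\le n$ and $gb\sqrt{L/n}\le\sqrt{gbL}\le\Gamma$, so the right side is at most $C\Psi/n$. ∎

## F Proof of Theorem 5.3

Given $(\mathbf d,X)$, the coordinates of $\epsilon$ are independent and sub-Gaussian. Let $S_*$ be a set of at most $g$ groups whose span contains $\mathbf f$.

**Part (a).** For $|S|\le2g$,
$$
\|P_Sw\|^2\le\frac\kappa n\|X_S^\top w\|^2\le\frac{2\kappa g\delta^2}{n}.
$$
It follows that $|w^\top M_S\mathbf d-1|\le\delta+\|P_Sw\|\|\mathbf d\|\le C\sqrt g\,\delta\le1/2$.

By (6), with probability at least $1-\eta$, we have $|w^\top\epsilon|\le C\sqrt{L/n}$ and, for all such $S$,
$$
|w^\top P_S\epsilon|\le C\sqrt{gL}\,\|P_Sw\|\le C\Gamma/n .
$$
If moreover $S\supset S_*$, then $\theta_S-\theta=w^\top M_S\epsilon/w^\top M_S\mathbf d$. Hence
$$
|\theta_S-\theta-w^\top\epsilon|\le C\Gamma/n+C\sqrt g\,\delta\sqrt{L/n}\le C\Gamma/n .
$$
The claim follows because $\min_{|S|\le g}\theta_{S\cup S_*}\le\tilde\theta\le\max_{|T|\le g}\theta_{S_*\cup T}$.

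**Part (b).** Write $\mathbf y=\tilde X\beta+\epsilon$, where $\tilde X=[X_0,\ldots,X_m]$ and $\beta_0=\theta$. The vector $\beta$ has at most $g+1$ nonzero blocks. Let $\|v\|_{2,1}$ and $\|v\|_{2,\infty}$ denote the sum and the maximum of the block norms of $v$. Define the matrices $E_j$ by
$$
W_j^\top\tilde Xv=v_j+E_jv .
$$
Every block of $E_j$ has norm at most $\delta$.

*Initial estimate.* By (8), with probability at least $1-\eta/2$ we have $\max_j\|W_j^\top\epsilon\|\le\lambda$, where $\lambda=C\delta$. Let $\hat\beta$ minimize $\|\cdot\|_{2,1}$ subject to $\max_j\|W_j^\top(\mathbf y-\tilde X\hat\beta)\|\le\lambda$, and put $D=\hat\beta-\beta$.

Since $\beta$ is feasible, $\|D\|_{2,\infty}\le2\lambda+\delta\|D\|_{2,1}$. By minimality, at least half of $\|D\|_{2,1}$ lies on the support of $\beta$. So $\|D\|_{2,1}\le4g\|D\|_{2,\infty}$. As $4g\delta\le1/3$, we conclude that $\|D\|_{2,1}\le12g\lambda$.

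*Recursion.* For $\|v\|_{2,\infty}\le1$, put $v^{(j)}=E_j^\top v_j/\delta$. Then $\|v^{(j)}\|_{2,\infty}\le1$ and
$$
v_j^\top W_j^\top\mathbf y-\delta\langle v^{(j)},\beta\rangle=v_j^\top\beta_j+v_j^\top W_j^\top\epsilon. \tag{12}
$$
We define estimates $\Phi_k(v)$ of $\langle v,\beta\rangle$. Let $\Phi_0(v)=\langle v,\hat\beta\rangle$. For $k\ge1$, compute the $m+1$ numbers
$$
v_j^\top W_j^\top\mathbf y-\delta\,\Phi_{k-1}(v^{(j)}),\qquad 0\le j\le m, \tag{13}
$$
and let $\Phi_k(v)$ be the sum of the $g+1$ of them that are largest in absolute value. With $v^\circ=E_0^\top/\delta$, set
$$
\tilde\theta^{(t)}=w^\top\mathbf y-\delta\,\Phi_t(v^\circ).
$$
The recursion tree has $(m+1)^t$ leaves, which gives the running time.

*Error bound.* The vectors $v$ in the tree depend only on $(\mathbf d,X)$. At most $(m+1)^{t+1}$ noise terms of the form in (12) occur. By (6), with probability at least $1-\eta/2$, all of them are bounded by $\omega=C\sqrt{(t+1)L/n}$.

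Let $a_k$ be the largest error of $\Phi_k$ over its arguments in the tree. Then $a_0\le12g\lambda$. By (12), each number in (13) is within $\omega_k=\omega+\delta a_{k-1}$ of $v_j^\top\beta_j$.

At most $g+1$ of the targets $v_j^\top\beta_j$ are nonzero. If a nonzero target is not selected, then some zero target is selected, so the omitted target has absolute value at most $2\omega_k$. Therefore
$$
a_k\le3(g+1)\omega_k\le6g(\omega+\delta a_{k-1}).
$$
Since $6g\delta\le1/2$, we get $a_t\le12g\omega+(6g\delta)^ta_0$. Finally $w^\top\mathbf y=\theta+\delta\langle v^\circ,\beta\rangle+w^\top\epsilon$, so
$$
|\tilde\theta^{(t)}-\theta-w^\top\epsilon|\le\delta a_t\le C\sqrt{t+1}\,\Gamma/n+C(6g\delta)^{t+1}\delta .\qquad∎
$$

## G Proof of Theorem 5.4

The controls are standard Gaussian in part (a) and uniform on $[0,1]^m$ in part (b). Under the null model, $d_i$ and $y_i$ are independent standard Gaussians, independent of $x_i$, so $\theta=0$.

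Suppose that a mixture of models with a common value $\theta_1$ is at total variation distance less than $1/2$ from the null. Then $\mathcal R\ge|\theta_1|/2$, since a smaller radius would give a test whose two error probabilities sum to at most $1/2$.

Changing only $\theta$ to $1/(2\sqrt n)$ gives Kullback–Leibler divergence $1/8$. By Pinsker's inequality, this proves the term $n^{-1/2}$. For the other term it suffices to construct a mixture with $\chi^2$ divergence less than one.

*The mixture.* In part (b), set $b=b_*$, so that $\ln m\le b$. For a small constant $c_1$, let
$$
\rho^2=c_1\frac{\sqrt{b\ln m}+\ln m}{n},\qquad r=g\rho^2 .
$$
The hypotheses give $r\le2c_1$.

Form $g$ disjoint sets of $m_0=\lfloor m/g\rfloor$ groups. Independently for each set, choose one group $j$ uniformly, together with uniform signs $\omega_j\in\{\pm1\}^b$. Let $H=\sum_jH_j$ be the sum over the chosen groups, where
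$$
H_j=\frac{\rho}{\sqrt b}\,\omega_j^\top x_j\quad\text{in (a)},\qquad 
H_j=\rho\sum_{k=1}^b\omega_{jk}\,\psi(bx_j-k+1)\quad\text{in (b)}.
$$
Here $x_j$ denotes the $j$th group or coordinate of a generic control vector. The function $\psi$ is smooth, supported in $(0,1)$ and antisymmetric about $1/2$, with $\int\psi^2=1$. In both cases $\mathbb E_xH^2=r$.

Given $H$, draw independent $Z_1\sim N(0,1-r)$ and $Z_2\sim N(0,1)$, and set
$$
d=\frac{H(x)+Z_1+Z_2}{\sqrt2},\qquad y=\frac{H(x)+Z_1-Z_2}{\sqrt2}.
$$
This is model (1) with
$$
\theta_1=-\frac r{2-r},\qquad h=\frac H{\sqrt2},\qquad f=(1-\theta_1)h .
$$
The noises $\nu$ and $\epsilon$ are independent Gaussians with variances in $[1/2,1]$. Since $|\theta_1|\ge r/2$, the separation has the order claimed in both parts.

*Membership.* In (a), the covariance of $(d,x)$ is within $\sqrt{r/2}$ of the identity, so the model lies in $\mathcal G_0$.

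In (b), $H_j$ is smooth and periodic, with $\int H_j=0$ and $\int H_j^2=\rho^2$. Its derivative of order $p=\lceil\alpha\rceil$ has squared $L^2$ norm at most $C\rho^2b^{2p}$. By Parseval's identity and Hölder's inequality, its coefficients satisfy
$$
\sum_kk^{2\alpha}a_k^2\le C\rho^2b^{2\alpha}\le Cc_1 .
$$
So the model lies in $\mathcal A$ when $c_1$ is small.

*One observation.* The variable $(d-y)/\sqrt2$ is an independent standard Gaussian under all these models and under the null. Only $(d+y)/\sqrt2$ matters. Given $x$, its law is $N(H(x),1-r)$ under the alternative and $N(0,1)$ under the null.

Let $H'$ be an independent draw from the prior. A Gaussian integral gives
$$
1+\chi^2=\mathbb E_{H,H'}\big[\mathbb E_xF(H(x),H'(x))\big]^n,
$$
where
$$
F(u,u')=\frac1{\sqrt{1-r^2}}\exp\left(\frac{(u+u')^2}{4(1+r)}-\frac{(u-u')^2}{4(1-r)}\right).
$$

Put $v=\mathbb E_xHH'$, so that $|v|\le r$. In (a), the variables $(H\pm H')/\sqrt2$ are independent Gaussians with variances $r\pm v$. Therefore
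$$
\mathbb E_xF=\left[(1-r^2)\Big(1-\frac{r+v}{1+r}\Big)\Big(1+\frac{r-v}{1-r}\Big)\right]^{-1/2}=\frac1{1-v}.
$$

In (b), the pair $(H(x),H'(x))$ is a sum of at most $2g$ independent vectors. Each is symmetric, by the antisymmetry of $\psi$, and has norm at most $C\rho$. We replace them one at a time by Gaussian vectors with the same covariance, so that the first three moments agree.

The fourth derivatives of $F$ are bounded by $Ce^{u^2+u'^2}$. Let $Y$ be either version of the vector being replaced, and let $Z$ be the sum of the others. By Taylor's theorem, each of the two remainders is at most
$$
C\,\mathbb E\big[\|Y\|^4e^{2\|Y\|^2}\big]\;\mathbb Ee^{2\|Z\|^2}\le C\rho^4 .
$$
The last step holds for small $c_1$, because $Y$ and $Z$ are sub-Gaussian with variance parameters $C\rho^2$ and $Cr$. Summing over the replacements gives
$$
\mathbb E_xF\le\frac{1+Cg\rho^4}{1-v}.
$$
In (b) we also have $ng\rho^4\le4c_1^2\,gb\ln m/n\le4c_1^2$. For small $c_1$, both parts therefore satisfy
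$$
1+\chi^2\le1.5\;\mathbb E(1-v)^{-n}. \tag{14}
$$

*The overlap.* We have $v=(\rho^2/b)\sum_j\omega_j^\top\omega_j'$, where the sum runs over the groups chosen by both $H$ and $H'$. The number of such groups is binomial with parameters $g$ and $1/m_0$.

If there is no common group, then $v=0$. Otherwise we use $(1-v)^{-n}\le e^{2nv}+e^{-2nv}$, which holds for $|v|\le1/2$. After averaging over the signs, each common group contributes the factor
$$
\cosh^b(2n\rho^2/b)\le\exp\big(\min\{2n\rho^2,\ 2n^2\rho^4/b\}\big)\le m^{1/2-\gamma}.
$$
The last inequality holds for small $c_1$: use the first entry of the minimum when $b\le\ln m$, and the second otherwise.

Since $m_0\ge m/(2g)$ and $g\le m^\gamma$, we have $g\,m^{1/2-\gamma}/m_0\le2m^{\gamma-1/2}\le0.02$ for $m\ge C$. Hence
$$
\mathbb E(1-v)^{-n}\le1+2\left[\Big(1+\frac{m^{1/2-\gamma}}{m_0}\Big)^g-1\right]\le1.05 .
$$
By (14), $\chi^2<1$. The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$, which completes the proof. ∎
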